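# Limit Theorems for the Vehicle Routing Problem with Time Windows When Travel Between Stops Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classical probabilistic analysis of the Vehicle Routing Problem with Time Windows, routes have few stops and travel between stops is negligible. We analyze the case in which it is not. There are $n$ independent customers, whose locations in the plane and release times have a uniformly continuous density on a bounded convex domain. Windows have length of order $b_n$ and may overlap. Service times are at most of order $(nb_n)^{-1/2}$, the typical distance between stops.

We prove that the optimal cost, divided by $\sqrt{n/b_n}$, converges almost surely to a positive constant in three cases: $b_n=1$, $n^{-1/3}\ll b_n\ll1$, and $b_n=n^{-1/3}$. The cost may combine distance, fleet size and route duration. In the first case loads are of order $n^{-1/2}$, and the vehicle capacity may bind. In the other two we assume that loads are negligible, and we identify the constant as the value of a concave maximization problem over prices in space and time. For $b_n=n^{-1/3}$ the proof gives an $O(n^3)$ heuristic, tuned to the distribution, that comes within any fixed factor $1+\delta$ of the optimum with probability tending to one.

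## 1 Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), vehicles based at a depot must visit customers in the plane. Each visit takes time, adds a load to the vehicle, and must fall within an interval chosen by the customer. One seeks the cheapest routes that respect these intervals and the vehicle capacity.

Bramel and Simchi-Levi (1996) found the asymptotic optimal distance when all customer data come from a fixed distribution. It is $2\gamma E(d)n$, where $E(d)$ is the mean distance to the depot and $\gamma$ is the number of machines per job in a scheduling problem without travel. Federgruen and van Ryzin (1997) and Bramel and Simchi-Levi (1997) studied the same regime through linear programming. In that regime a typical route has a bounded number of stops, all at nearly the same place, so the time needed to drive between customers disappears from the answer. As service times and loads tend to zero, so does $\gamma$, and the formula no longer gives even the order of the cost.

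For long routes without windows, the basic result is the theorem of Beardwood, Halton and Hammersley (1959). To include windows, Daganzo (1987a,b) divided the day into disjoint periods. His continuous approximation gives a local distance that grows like the square root of the number of periods. Carlsson and Behroozi (2017) and Rifki and Garaix (2023) also use disjoint periods. The latter apply the Beardwood–Halton–Hammersley theorem to each period and obtain only bounds for overlapping windows.

At the other extreme, fixed appointments lead to an assignment problem (Dantzig and Fulkerson (1954)), and the minimum fleet is the width of a partial order. For instantaneous appointments, Bachmat (2007) announced a limit law for this width in terms of maximal surfaces; see also Arias-Castro et al. (2005). We know of no limit theorem for the optimal cost in which overlapping windows and travel between stops both matter.

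In this paper we prove such a theorem, for window lengths ranging from a fixed fraction of the day down to the travel time between two stops. The usual subadditive argument does not apply, because many vehicles cross each small region and each must arrive on time. For long windows we build a solution of a large instance from shrunken parts of solutions of a smaller one. For shorter windows and negligible loads we show that the problem decomposes. Appointments are fixed locally, using prices for a vehicle's time and displacement, and one assignment problem then produces the routes.

The next section gives the model and the main theorem.

## 2 The Model

Points of space-time are written $x=(y,t)\in\mathbb R^2\times\mathbb R$. A *trajectory* is a curve $t\mapsto(y(t),t)$ with speed at most 1. A vehicle serves one customer at a time, by standing at its location for its service time. A *route* is a trajectory that begins and ends at the depot $y=0$, at any times, and collects a load of at most 1. Its cost is
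$$\kappa+\alpha\cdot(\text{length})+\beta\cdot(\text{duration}),$$
where $\kappa,\alpha,\beta\ge0$ are not all zero. Let $Z_n^*$ be the least total cost of serving $n$ customers. Bramel and Simchi-Levi's objective is $\alpha=1$, $\kappa=\beta=0$.

Given a window scale $b_n$, put
$$a_n=(nb_n)^{-1/2},\qquad m_n=na_n=\sqrt{n/b_n}.$$
About $nb_n$ windows are open at any moment, so $a_n$ is the typical distance between neighboring available customers.

Customer $k$ is located at $y_k$. Its service lasts $a_n\sigma_k$ and must begin in the *start window* $[e_k,e_k+b_n\tau_k]$. The points $(y_k,e_k)$ are independent with density $\rho$. We assume that $\rho$ is uniformly continuous on a bounded open convex set $K\subset\mathbb R^3$ and zero elsewhere. The triples $(\sigma_k,\tau_k,\omega_k)$ are drawn from a fixed distribution on $[0,B]^3$, independently of one another and of the points. There are three cases.

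* **Case I (long windows).** $b_n=1$, $\tau_k\ge\tau_0$ for a constant $\tau_0>0$, and the load is $a_n\omega_k$.
* **Case II (short windows).** $b_n\to0$, $nb_n^3\to\infty$, $\tau_k\ge\tau_0>0$, and the load is $\epsilon_na_n\omega_k$ with $\epsilon_n\to0$.
* **Case III (tight windows).** $b_n=n^{-1/3}$, and loads are as in Case II. Here $\tau_k=0$ is allowed.

In Cases II and III the limit is expressed through a homogeneous problem with no depot and no loads. A *price* $p=(p_y,p_t)$ charges a vehicle moving with velocity $v$ at the *rate*
$$\alpha|v|+p_y\cdot v+p_t .$$
Let $P=\{p:p_t\ge0,\ |p_y|\le p_t+\alpha\}$ be the set of prices whose rate is nonnegative for all $|v|\le1$. For $p$ in the interior $P^\circ$, the rate has a positive lower bound.

For $N\ge1$ and $r\ge0$, take a Poisson process of customers in $\mathbb R^3$ with intensity $Nr$, start windows $[e,e+\tau]$ and service times $\sigma/\sqrt N$. Let $Q$ be an open parallelepiped. A *plan* for $Q$ is a finite set of trajectories in $\overline Q$, with both ends on $\partial Q$, that serves every customer with $\{y\}\times[e,e+2B]\subset Q$. Let $S_N(Q;r,p)$ be the infimum of the total charge over all plans, and define
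$$H(r,p)=\sup_{L>0}\ \liminf_N\ \frac{E\,S_N((0,L)^3;r,p)}{\sqrt N\,L^3}.\tag{1}$$
Here $N\to\infty$ in Case II, while $N=1$ in Case III.

**Theorem 2.1** *In each of Cases I, II and III there is a constant $0<V<\infty$ such that*
$$\lim_{n\to\infty}\frac{Z_n^*}{\sqrt{n/b_n}}=V\quad\text{(a.s.)}.$$
*In Cases II and III,*
$$V=\sup\Big\{\int_KH\big(\rho(x),\nabla\phi(x)\big)\,dx\ :\ \phi\in C^1(\mathbb R^3),\ \nabla\phi\in P,\ |\phi(0,t)-\beta t|\le\kappa/2\ \text{ for all }t\Big\}.\tag{2}$$

In particular, the constant in Case II does not depend on the sequence $b_n$. The function $H$ is concave in $p$. Like $\gamma$, it is defined by a limit, and we have no closed form for it in general. For the distance objective, the constraints in (2) force $|\phi(y,t)|\le|y|$. Thus $\partial_t\phi$ spreads the cost $2|y|$ of a round trip over the day, as a rent on vehicle time.

Section 3 proves Case I, in a form that also shows that the lower limit in (1) is a limit for $p\in P^\circ$. Section 4 proves Cases II and III by a lower bound and a matching construction. Section 5 gives a heuristic and a formula for the fleet size.

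Several ideas are borrowed. Free boundaries come from Redmond and Yukich (1994), concentration through smoothness from Rhee (1993), and dummy customers from Bramel and Simchi-Levi (1996). Mixing two fields in thin layers is standard in the calculus of variations; see Dacorogna (2008). We also use the following results.

* Any $k$ points in a bounded planar region lie on a path of length $O(\sqrt k)$ (Few (1955)).
* Suppose a function of a Poisson process with $M$ points on average changes by at most $d$ when a point is added. Then its variance is at most $Md^2$ (Last and Penrose (2017)).
* Suppose a function of $n$ independent variables changes by at most $d$ when one variable changes. Then it deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(nd^2)}$ (McDiarmid (1989)).
* A finite partial order can be covered by as many chains as there are elements in its largest antichain (Dilworth (1950)).
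* For a function affine in each of two vector variables, the infimum over a convex set and the maximum over a compact convex set can be interchanged (Fan (1953)).

The letter $C$ denotes a constant that may change from line to line.

## 3 Proof of Theorem 2.1 in Case I

### 3.1 Reductions

This subsection applies to all three cases. In Cases II and III the total load is $o(m_n)$, so splitting routes to respect the capacity costs $o(m_n)$. We ignore loads in those cases from now on.

**Lemma 3.1** *Let $0<\delta\le1$. Consider $k$ customers in a fixed bounded region of space-time, with start windows of length at least $\delta$, and with service times and loads at most $s\le1/2$. They can be served by $C\delta^{-2}(\sqrt k+ks+1)$ routes, each of cost at most $C$.*

*Proof.* Cut time into slots of length $\delta/2$, and assign each customer to a slot contained in its start window. For each of the $O(1/\delta)$ slots, follow a path of length $C\sqrt k$ through its customers. Open a new route, whose first service starts at the beginning of the slot, whenever the next service would start too late or exceed the capacity. Each new route is accounted for by $\delta/2$ units of travel and service or by half a unit of load. ∎

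**Lemma 3.2** *We have $(Z_n^*-EZ_n^*)/m_n\to0$ (a.s.). Replacing the number of customers by a Poisson variable of mean $n$ changes $Z_n^*$ by $o(m_n)$ in $L^1$.*

*Proof.* Removing a customer does not increase the optimum, and adding one increases it by at most $C$. If $b_n\le n^{-1/7}$, McDiarmid's inequality bounds the probability of a deviation $\delta m_n$ by $2\exp(-\delta^2n^{1/7}/C)$.

If $b_n>n^{-1/7}$, Lemma 3.1 shows that changing $k$ customers changes the optimum by at most $Cb_n^{-2}(\sqrt k+ka_n+1)$. For $k=\delta^2nb_n^3/C'$, with $C'$ and $n$ large, this is at most $\delta m_n$. Apply McDiarmid's inequality to the Hamming distances from the events that $Z_n^*$ is at most, and at least, its median. A deviation $\delta m_n$ from the median then has probability at most $C\exp(-\delta^4n^{1/7}/C)$. As $Z_n^*\le Cn$, the mean and median differ by $o(m_n)$. The Borel–Cantelli lemma gives the first claim.

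The Poisson sample differs from the original by $O(\sqrt n)$ customers on average. They cost $O(\sqrt n)=o(m_n)$ if $b_n\to0$, and $O(n^{1/4})$ in Case I by Lemma 3.1. ∎

From now on the customers form a Poisson process.

### 3.2 Convergence of the Mean

We treat two problems together. In both, customers have intensity $N\rho$, start windows of length $\tau\ge\tau_0$, service times $\sigma/\sqrt N$ and loads $\omega/\sqrt N$. A route starts in a set $T_-$, ends in a set $T_+$, and costs $\kappa$ plus its charge at a price $p$.

* *The depot problem.* Both sets are the line $y=0$, and $p=(0,\beta)$. This is Case I.
* *The cube problem.* Here $\rho=r$ on $(0,L)^2\times(0,L-2B)$, $\kappa=0$, $\omega=0$ and $p\in P^\circ$. The sets $T_-$ and $T_+$ are the unions of $\{y\notin(0,L)^2\}$ with $\{t\le0\}$ and with $\{t\ge L\}$, respectively. Since rates are nonnegative, the optimum is $S_N((0,L)^3;r,p)$.

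Let $Z_N$ be the optimum. Lemma 3.1 holds in both problems and gives $EZ_N\le C\sqrt N$.

**Proposition 3.3** *In both problems, $EZ_N/\sqrt N$ converges as $N\to\infty$.*

*Proof.* We may assume $\kappa>0$. Indeed, if $\kappa=0$, all but $O(\eta N)$ customers on average force any route serving them to cost at least $\eta/C$. Serving the others by Lemma 3.1 gives a solution with $O(\sqrt N/\eta)$ routes and excess cost $O(\sqrt{\eta N}+1)$ on average. Hence a small fixed cost changes $EZ_N/\sqrt N$ by little, uniformly in large $N$.

Let $V_-=\liminf EZ_N/\sqrt N$, and fix a small $\delta$ with $1/\delta$ an integer. We construct solutions for all large $N$ whose normalized cost is close to $V_-$. Subscripts on constants show their dependence on $\delta$ and on a later parameter $\eta$.

*Step 1: a limiting fleet.* In an optimal solution, lengthen each service by $\delta$ times its load, and let the load accumulate at a constant rate during the added time. Every event is delayed by at most $\delta$, and the cost grows by a factor of at most $1+C\delta$.

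Describe a route by its time interval $[t_0,t_1]$ and the function $\xi(t)=(y(t),\ell(t),w(t))$, constant outside that interval. Here $\ell$ and $w$ are the distance and load accumulated so far. For $t<t'$,
$$|y(t')-y(t)|\le\ell(t')-\ell(t)\le t'-t,\qquad 0\le w(t')-w(t)\le(t'-t)/\delta,\qquad w(t)\le1.$$
Let $\Xi$ consist of all such objects that go from $T_-$ to $T_+$ within a fixed large region. It is compact under uniform convergence. The cost, computed with $\ell(t_1)$ as the length, is continuous on $\Xi$ and at least $\kappa$.

Let $\Lambda_N$ give mass $N^{-1/2}$ to each modified route. By Markov's inequality, along some sequence of $N$ the cost of $\Lambda_N$ is at most $V_-+C\delta$ with probability bounded away from zero. The measures satisfying this bound form a weakly compact set. Hence one of them, $\lambda$, satisfies
$$\limsup_N\Pr(\Lambda_N\in\mathcal O)>0\quad\text{for every neighborhood }\mathcal O\text{ of }\lambda.\tag{3}$$

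*Step 2: good squares.* Let $\pi$ be the measure $\lambda(d\xi)\,dt$ restricted to $t_0\le t\le t_1$. Cover the bounded set of possible values of $(t,\xi'(t))$ by finitely many grid boxes $A\subset\mathbb R^5$ of diameter $\delta$, called *classes*. Translate the grid so that $(t,\xi'(t))$ is interior to a box for $\pi$-almost every $(\xi,t)$. Let $\mu_A$ be the image under $(\xi,t)\mapsto y(t)$ of the part of $\pi$ where $(t,\xi'(t))\in A$. Let $\nu_A$ be the density of its absolutely continuous part.

Fix a small $\eta>0$, and perturb the position to $\tilde y(t)=y(t)+z_1+tz_2$. Here $z_1,z_2$ are independent random vectors of length at most $\delta$. The first has a smooth density and the second is uniform on a disc. The perturbation turns $\mu_A$ into a measure with a continuous density $\tilde\nu_A$. Taking $z_1$ small and then $z_2$ much smaller, we ensure that $\nu_A<\tilde\nu_A+\eta$ for all $A$, outside a set of area $\eta$.

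Put $M=\lceil1/\eta\rceil$. For $0<h<\delta$, cut the plane into squares $G$ of side $Mh$, and each square into cells $g$ of side $\delta h$. Define the closed set
$$F(A,g)=\Big\{(\xi,t):\ t_0-h\le t\le t_1,\ \ y(t)\in\overline g,\ \ \Big(t,\frac{\xi(t+h)-\xi(t)}h\Big)\in\overline A\Big\}.$$
Call $G$ *good* if $\int|\rho(y,t)-\rho(y',t)|\,dt\le\eta$ for all $y,y'\in G$, and
$$(\lambda\otimes dt)(F(A,g))<\big(\inf_G\tilde\nu_A+\eta\big)|g|\quad\text{for all }A\text{ and all cells }g\subset G.\tag{4}$$

We claim that for small $h$ the good squares cover the projection of $K$, except for area $2\eta$. Let $E_j$ be the set of $(\xi,t)$ for which, at some $h<1/j$, the point $(t,(\xi(t+h)-\xi(t))/h)$ is not interior to the class of $(t,\xi'(t))$. Then $\pi(E_j)\downarrow0$. Let $\mu^j$ be the planar image of $\pi$ restricted to $E_j$. For $h<1/j$, the left side of (4) is at most
$$\mu_A(\overline g)+\mu^j(\overline g)+h\,\lambda\{y(t_0)\in\overline g\}.$$
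The densities of the absolutely continuous parts of $\mu^j$ decrease to zero almost everywhere. Divide by $|g|$ and let $h\to0$, with $g$ in the square containing a point $y$. By Lebesgue's differentiation theorem, the upper limit of the left side of (4), so divided, is at most $\nu_A(y)$ for almost every $y$. Also, $\rho$ is continuous off the null set $\partial K$, so $y\mapsto\rho(y,\cdot)\in L^1$ is continuous at almost every $y$. The claim follows. Fix such an $h$.

*Step 3: a template for each good square.* A *piece of class $A$ and duration $h$* is a trajectory of duration $h$, with its services, for which some $(t,v,\ell,w)\in A$ satisfies the following conditions:

* the displacement is $hv$, the length is at most $h\ell$, and the load is at most $hw$;
* the start window of every customer served comes within $2\delta$ of $t$.

Windows impose no other constraint on a piece. A family of pieces *meets the quota* of a good square $G$ if all of them start in $G$, and at most
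$$\big(\inf_G\tilde\nu_A+\eta\big)\,\delta^2h\sqrt N$$
pieces of class $A$ start in each cell. Let $Y_G$ be the least number of customers of $G$ that such a family leaves unserved.

The sets $F(A,g)$ are closed. So on a neighborhood of $\lambda$, the inequalities (4) hold with a margin and the total mass is bounded. When $\Lambda_N$ lies in this neighborhood, cut each route at the times $\theta+h\mathbb Z$, with an independent uniform phase $\theta$ for each route. The number of pieces of class $A$ starting in $g$ has mean at most $(\sqrt N/h)(\Lambda_N\otimes dt)(F(A,g))$ and variance $O(\sqrt N)$. For large $N$, some choice of phases therefore meets all the quotas. The only customers of $G$ that are missed lie within $h$ of $\partial G$ or have their service interrupted by one of the $O(\sqrt N)$ cuts.

Adding a customer changes $Y_G$ by at most 1. Thus $Y_G$ has variance $O(N)$, as does the number of customers near $\partial G$. By (3) and Chebyshev's inequality, there are arbitrarily large values $N_0$ of $N$ for which
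$$EY_G\le C\eta N_0|G|\quad\text{for every good }G.\tag{5}$$

*Step 4: replication.* Fix such an $N_0$, let $N\to\infty$, and put $h'=h\sqrt{N_0/N}$. Fill each good square $G$, up to area $o(1)$, with small squares of side $Mh'$ divided into cells of side $\delta h'$.

Multiply distances, durations of pieces, service times and loads by $h/h'$, leaving the windows unchanged. This turns the covering problem in a small square into that of Step 3, with the same quota, since $h'\sqrt N=h\sqrt{N_0}$. Because $G$ is good, the two customer processes can be coupled to differ in at most $\eta N_0|G|$ points on average. By (5), pieces of duration $h'$ that meet the quotas serve all but $C\eta N$ customers of the whole instance on average.

To carry out these pieces, draw a Poisson family of routes with intensity $\sqrt N\lambda$. Give each route its own $z_1,z_2$ and uniform phase $\theta$. At each time $t\in(\theta+h'\mathbb Z)\cap[t_0,t_1]$, the route offers an *opening* at $\tilde y(t)$, whose class is that of $(t,\xi'(t))$.

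The mean number of openings of class $A$ in a cell $g$ is $(\sqrt N/h')\int_g\tilde\nu_A$. Two openings of one route that are $jh'$ apart in time lie in the same cell with probability at most $C_{\delta,\eta}/j^2$, because of $z_2$. Hence the variances of the counts sum to at most $C_{\delta,\eta}\sqrt N/h'$. There are at most $C_\delta/h'^2$ pairs $(A,g)$. By the Cauchy–Schwarz inequality, the expected total shortfall of openings below the quotas is at most
$$\Big(C_\delta\,\eta+\frac{C_{\delta,\eta}}{(h\sqrt{N_0})^{1/2}}\Big)\frac{\sqrt N}{h'}.$$
Take $N_0$ so large that $h\sqrt{N_0}\ge1$ and the second term in parentheses is below $\eta$.

Discard an opening if $t+h'>t_1$ or $|\xi(t+h')-\xi(t)-h'\xi'(t)|>\delta h'$. The expected number discarded is $o(\sqrt N/h')$. Then match as many pieces as possible to openings of the same class and cell.

Each vehicle follows $\tilde y$. At a matched opening it drives to the start of the piece, performs the piece, and drives to $\tilde y(t+h')$. This takes time at most $(1+C\delta)h'$. The length and load exceed the increments of $\ell$ and $w$ by at most $C\delta h'$. The motion is therefore feasible if nominal time $t$ is carried out at real time $(1+C\delta)t$. Each route costs at most $C\delta$ more than its nominal cost.

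Treat each unmatched piece, followed by a return to its starting point, as a single customer. Give it a start window of length $\delta$ at the time of its class. By Lemma 3.1, these pieces and the unserved customers cost at most $C_\delta(\sqrt{\eta N}+1)$ on average.

With $\eta$ small in terms of $\delta$, we obtain for all large $N$ a solution of expected cost at most $(V_-+C\delta)\sqrt N$. It violates the windows, the capacity and the end conditions by at most $C_1\delta$, where $C_1$ does not depend on $\delta$.

*Step 5: removing the violations.* Contract space-time by a factor $\vartheta=1-C_2\delta$. Replace each customer $(y,e)$ by $(\vartheta y,\vartheta(e-C_1\delta))$, and put $N'=\vartheta^{-3}N$. For a large enough constant $C_2$ and small $\delta$,
$$\vartheta(\tau+2C_1\delta)\le\tau,\qquad \vartheta\sigma/\sqrt N\ge\sigma/\sqrt{N'},\qquad \vartheta^{3/2}(1+C_1\delta)\le1.$$
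So the contracted solution respects the windows, service times and capacity of an instance with parameter $N'$. The end conditions are restored at cost $C\delta$ per route.

The new intensity is $N'\rho(y/\vartheta,\,t/\vartheta+C_1\delta)$, and the function multiplying $N'$ tends to $\rho$ in $L^1$ as $\delta\to0$. Couple this process with one of intensity $N'\rho$, and serve the missing customers by Lemma 3.1. Letting $\delta\to0$ gives $\limsup EZ_N/\sqrt N\le V_-$. ∎

Lemma 3.2 and Proposition 3.3 give convergence in Case I. The limit is positive for the following reason. After each service, the vehicle travels at least to the nearest other customer or to the depot. These distances sum to at least $\sqrt n/C$ on average. A route without needless detours has bounded length, so it costs at least its length divided by $C$.

## 4 Proof of Theorem 2.1 in Cases II and III

In this section $V$ denotes the right side of (2), and $N=nb_n^3$. Dividing lengths and times by $b_n$ turns customers of intensity $nr$ into the process used in (1). A cube of side $Lb_n$ therefore has optimal charge $b_nS_N$, and
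$$b_n\sqrt N L^3=m_n(Lb_n)^3.\tag{6}$$
In statements about cubes, the limit in $N$ is taken first and then $L\to\infty$.

### 4.1 The Function $H$

We use two elementary facts.

*Restriction.* If $Q'\subset Q$, the parts of a plan for $Q$ that lie in $Q'$ and serve a customer form a plan for $Q'$. So for $p\in P$, the charge incurred in $Q'$ is at least $S_N(Q';r,p)$.

*Counting.* Consider the 1-Lipschitz functions on a square of side $Ma$ with values in an interval of length $CMa$. They can all be approximated within $3a$ by a family of $e^{CM^2}$ functions. To see this, round down to multiples of $a$ on a grid of spacing $a$. Neighboring values then differ by at most $a$.

**Lemma 4.1** *Let $0\le r\le r'$ range over a bounded interval.*

*(a) If $r>0$ and $L$ is large, the cube $(0,L)^3$ has a plan whose number $W$ of trajectories satisfies $\limsup_NEe^{W/\sqrt N}\le e^{C\sqrt rL^2}$.*

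*(b) $H(r,\cdot)$ is concave and nondecreasing in $p_t$. Moreover $H(0,\cdot)=0$ and*
$$0\le H(r',p)-H(r,p)\le C\sqrt{r'-r}\,(1+|p|).$$

*(c) If $p\in P^\circ$, then $S_N((0,L)^3;r,p)/(\sqrt NL^3)\to H(r,p)$ in probability, and $H(r,p)>0$ for $r>0$.*

*Proof.* (a) In Case II, cut $(0,L)^2$ into $O(L^2)$ squares of side at most $\tau_0/8$, and cut time into slots of length $\tau_0/2$. Assign each customer to a slot contained in its start window. As in Lemma 3.1, the $k$ customers of one square and slot need at most $C(\sqrt k+k/\sqrt N+1)$ vehicles that leave the center of the square and return within the slot. The same vehicles serve all slots of the square. Each $k$ is dominated by a Poisson variable of mean $CNr$. For fixed $L$, the bound follows as $N\to\infty$.

In Case III, say that $j$ precedes $k$ if $e_j+2B+|y_j-y_k|\le e_k$. One trajectory can serve a chain, *whatever start times are chosen in the windows*. By Dilworth's theorem we may take $W$ to be the size of a largest antichain. For an antichain, the function $u(y)=\min_k(e_k+|y-y_k|)$ is 1-Lipschitz, and $u(y_k)\le e_k\le u(y_k)+2B$.

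Apply the counting fact with $a=r^{-1/3}$ and $M=\lceil L/a\rceil$. It bounds $W$ by the largest of $e^{CM^2}$ Poisson variables, each of mean at most $rL^2(6a+2B)\le CM^2$. Hence $Ee^W\le e^{CM^2}$, and $M^2\le C\sqrt rL^2$ for $L\ge a$.

(b) By restriction, the supremum in (1) is a limit as $L\to\infty$. Concavity and monotonicity are inherited from $S_N$. To pass from $r$ to $r'$, serve the additional customers by (a). Each trajectory is charged at most $C(1+|p|)L$.

(c) The lower limit in (1) is a limit by Proposition 3.3. Adding a customer changes $S_N$ by at most $p_tL$, the charge for a stationary vehicle. So $S_N/(\sqrt NL^3)$ has variance $O(1/L)$, which proves convergence.

For positivity, fix a large $L$. After serving a customer well inside the cube, a trajectory must reach another customer or the boundary. By the nearest-neighbor bound, the expected total duration is at least a positive multiple of $\sqrt N$. ∎

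### 4.2 The Lower Bound

**Lemma 4.2** $\liminf EZ_n^*/m_n\ge V>0$.

*Proof.* The function
$$\phi_0(y,t)=\beta t+\Big(\kappa+(\alpha+\beta)\frac{|y|^2}{1+|y|^2}\Big)\frac{\arctan t}{2\pi}$$
is feasible in (2), and $\nabla\phi_0\in P^\circ$ for $y\ne0$. Thus $V>0$. Since $H$ is concave and nonnegative, replacing a feasible $\phi$ by $(1-\epsilon)\phi+\epsilon\phi_0$ loses at most a fraction $\epsilon$ of its value. So it suffices to consider $\phi$ with $\nabla\phi\in P^\circ$ for $y\neq0$.

A route on $[t_0,t_1]$ costs at least
$$\alpha\cdot(\text{length})+\phi(0,t_1)-\phi(0,t_0)=\int_{t_0}^{t_1}\big(\alpha|y'|+\nabla\phi\cdot(y',1)\big)\,dt,$$
and the integrand is nonnegative. Take finitely many disjoint cubes $Q_i$ in a compact subset of $K\setminus\{y=0\}$. Let $r_i=\inf_{Q_i}\rho$, and let $p_i$ be the value of $\nabla\phi$ at the center of $Q_i$. If the cubes are small, the integrand on $Q_i$ is at least $1-\delta$ times the rate of $p_i$.

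Pack each $Q_i$ with cubes of side $Lb_n$. The routes restrict to a plan for each of these. By (6), letting $n\to\infty$ and then $L\to\infty$,
$$\liminf EZ_n^*/m_n\ge(1-\delta)\sum_i|Q_i|H(r_i,p_i).$$
By Lemma 4.1(b), $H$ is continuous on $[0,\infty)\times P^\circ$. These sums therefore approximate $\int_KH(\rho,\nabla\phi)$ as the cubes shrink and exhaust $K$. ∎

### 4.3 Appointments and Potentials

Write $x\preceq x'$ if $|y'-y|\le t'-t$. A *potential* is a Borel function $\phi:\mathbb R^3\to\mathbb R$ such that
$$\phi(x)\le\phi(x')+\alpha|y'-y|\quad\text{whenever }x\preceq x'.$$
For $C^1$ functions this means $\nabla\phi\in P$. A potential is *admissible* if $|\phi(0,t)-\beta t|\le\kappa/2$ for all $t$. Comparing $(y,t)$ with $(0,t\pm|y|)$ then gives
$$|\phi(y,t)-\beta t|\le\kappa/2+(\alpha+\beta)|y|.\tag{7}$$

An *appointment* is a choice of start time in a customer's window. Given appointments, let $x_k^-$ and $x_k^+$ be the points of space-time at which service $k$ begins and ends. Put
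$$\Delta_k\phi=\phi(x_k^+)-\sup\{\phi(x)-\alpha|y-y_k|:\ x\preceq x_k^-,\ x\ne x_k^-\}\ \ge0.$$
Along any trajectory, the function
$$g(t)=\phi(y(t),t)+\alpha\cdot(\text{distance traveled by time }t)\tag{8}$$
is nondecreasing. If the trajectory keeps appointment $k$, the measure $dg$ gives mass at least $\Delta_k\phi$ to the closed service interval. These intervals are disjoint, because locations are almost surely distinct.

**Lemma 4.3** *The cheapest routes that keep given appointments solve an assignment problem. Their cost is at most $\sum_k\Delta_k\phi$ for some admissible $\phi$.*

*Proof.* Let $\phi_\pm=\beta t\pm(\kappa/2+(\alpha+\beta)|y|)$. Both functions are potentials. Give each customer one predecessor and one successor. For $j\ne k$, an arc from $j$ to $k$ is allowed if $x_j^+\preceq x_k^-$, and it costs $\alpha|y_j-y_k|$. Starting a route at $k$ costs $-\phi_-(x_k^-)$, and ending one at $k$ costs $\phi_+(x_k^+)$. The arcs form no cycle, and these costs add up to the route costs.

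The bipartite constraints are totally unimodular. By duality, the optimum equals $\sum_k(v_k-u_k)$ for numbers satisfying
$$v_j-u_k\le\alpha|y_j-y_k|\ \text{ on arcs},\qquad u_k\ge\phi_-(x_k^-),\qquad v_k\le\phi_+(x_k^+).$$
Define
$$\phi(x)=\max\Big\{\phi_-(x),\ \max_{j:\,x_j^+\preceq x}\big(v_j-\alpha|y-y_j|\big)\Big\}.$$
This is a potential between $\phi_-$ and $\phi_+$, so it is admissible. Clearly $\phi(x_k^+)\ge v_k$. If $x_j^+\preceq x\preceq x_k^-$ and $x\ne x_k^-$, then $j\ne k$ and there is an arc from $j$ to $k$. Hence the supremum in the definition of $\Delta_k\phi$ is at most $u_k$. ∎

It remains to choose appointments for which $\sum_k\Delta_k\phi$ is small for all admissible $\phi$ at once.

Call a plane *timelike* if it contains a direction $(v,1)$ with $|v|<1$. For a potential $\phi$ and an open cube $Q$, put
$$\psi=\phi+(\alpha+1)t,\qquad\|\phi\|_Q=\sup_Q\psi-\inf_Q\psi.$$
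The function $\psi$ is nondecreasing for $\preceq$. Also $\|\phi\|_Q$ is at least the side of $Q$, and the oscillation of $\phi$ on $Q$ is at most $C\|\phi\|_Q$.

**Lemma 4.4** *Fix an open cube $Q$.*

*(a) The distributional gradient $D\phi$ of a potential is a measure, and $|D\phi|(Q)\le C\|\phi\|_Q$. The part of $Q$ within distance $\delta$ of a fixed timelike plane has $|D\phi|$-measure at most $C\delta\|\phi\|_Q$.*

*(b) Let $f$ be continuous on $\overline Q$, and let $\mu_j$ be signed measures. Suppose that for every subdivision of $Q$ into equal open cubes $Q_i$,*
$$\mu_j(Q_i)\to0,\qquad\limsup_j|\mu_j|(Q_i)\le C|Q_i|,\qquad|\mu_j|\big(Q\setminus\textstyle\bigcup_iQ_i\big)\to0.$$
*Then $\int_Q f\phi\,d\mu_j=o(1)\|\phi\|_Q$, uniformly over potentials that vanish at the center of $Q$.*

*Proof.* (a) The derivative of $\psi$ in each direction $(v,1)$ with $|v|\le1$ is a nonnegative measure. So $|D_y\psi|\le D_t\psi$. Since $D_t\psi\ge(\alpha+1)\,dx$, we get $|D\phi|\le3D_t\psi$. If $|v|<1$, the derivative in direction $(v,1)$ is at least $(1-|v|)D_t\psi$. Integrate it along lines in this direction, each of which contributes at most $\|\phi\|_Q$. For the first bound take $v=0$. For the second take the direction in the plane, so that the lines have cross-section $O(\delta)$.

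(b) Let $Q_i$ have side $h$ and center $(y,t)$. The oscillation of $\psi$ on $Q_i$ is at most $\psi(y,t+2h)-\psi(y,t-2h)$. Use this bound except on the two top and two bottom layers of cubes, where $\|\phi\|_Q$ suffices. The sum over each vertical column telescopes, giving
$$\sum_i|Q_i|\operatorname{osc}_{Q_i}\phi\le Ch\|\phi\|_Q.$$
Now replace $f\phi$ by a constant on each $Q_i$, let $j\to\infty$, and then let $h\to0$. ∎

Part (b) uses only one subdivision for each accuracy, so it also holds for convergence in probability.

### 4.4 Appointments in One Tile

A *block* is a bounded open convex polytope whose faces are timelike. The block
$$U_0=\{0<y^{(1)}+t/2<1,\ \ 0<y^{(1)}-t/2<1,\ \ 0<y^{(2)}<1\},$$
where $y^{(1)},y^{(2)}$ are the coordinates of $y$, tiles space-time by translation. Its closure lies in $Q_0=(-2,2)^3$.

Call $(r,p)$ *regular* if $p\in P^\circ$ and $H(r,\cdot)$ is differentiable at $p$. Its *type* is the pair
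$$J=\nabla_pH(r,p),\qquad c=H(r,p)-p\cdot J.$$
We will see that $J$ is the flux of vehicles in an optimal plan, and $c$ is its distance cost per unit volume. Write
$$I_\phi(U;J,c)=J\cdot D\phi(U)+c|U|.$$

**Lemma 4.5** *Let $(r,p)$ be regular with type $(J,c)$, and let $q>0$. For all large $L$ and then all large $n$, the following holds with $h=Lb_n$. Given Poisson customers of intensity $nr$ in $hQ_0$, those in $hU_0$ can be given appointments such that*
$$\frac1{m_n}\sum_{k:\,(y_k,e_k)\in hU_0}\Delta_k\phi\le I_\phi(hU_0;J,c)+Rh^2\|\phi\|_{hQ_0}\quad\text{for every potential }\phi,\tag{9}$$
*where the random variable $R\ge0$ satisfies $Ee^{qR}\le2$.*

*Proof.* We may assume $r>0$. Take a plan for $hQ_0$ whose charge at price $p$ is within $b_n$ of the optimum, and use its service times as appointments. Rescale space-time by $1/h$, replacing $\phi$ by the potential $\phi(h\,\cdot)/h$. Then (9) becomes
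$$\frac1{m_nh^2}\sum_k\Delta_k\phi\le I_\phi(U_0;J,c)+R\|\phi\|_{Q_0}.$$
We may assume that $\phi(0)=0$. We first show that the least such $R$ tends to zero in probability.

Let $F$ and $G$ be the measures $(y',1)\,dt$ and $\alpha|y'|\,dt$ carried by the rescaled trajectories, both divided by $m_nh^2$. Subdivide $Q_0$ into equal open cubes $Q_i$. For every $p'\in P^\circ$, restriction and Lemma 4.1(c) give
$$G(Q_i)+p'\cdot F(Q_i)\ge|Q_i|H(r,p')-o(1),\tag{10}$$
where $o(1)$ is meant in probability.

At $p'=p$, the charge of the whole plan is $|Q_0|H(r,p)+o(1)$. So at $p'=p$, (10) is an equality up to $o(1)$ for every $i$, and the charge outside the $Q_i$ is $o(1)$. The rate of $p$ has a positive lower bound, so $|F|$ and $G$ also have mass $o(1)$ there. Subtract the equality from (10), and let $p'$ approach $p$ along both directions of each axis. This gives
$$F(Q_i)=J|Q_i|+o(1),\qquad G(Q_i)=c|Q_i|+o(1).$$
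Since $|F|$ is at most $\sqrt2$ times its time component, Lemma 4.4(b) applies to the components of $F-J\,dx$.

Let $0\le\zeta\le1$ be smooth, equal to 1 near $\overline{U_0}$, and supported within a small distance $\delta$ of $U_0$. For large $L$, every service under consideration takes place where $\zeta=1$. On each trajectory, integrate $\zeta$ against the measure $dg$ of (8), and integrate by parts. The ends contribute nothing, so
$$\frac1{m_nh^2}\sum_k\Delta_k\phi\le-\int\phi\,\nabla\zeta\cdot dF+\int\zeta\,dG=\int\zeta\,J\cdot dD\phi+c\int\zeta\,dx+o(1)\|\phi\|_{Q_0},$$
uniformly in $\phi$. The faces of $U_0$ are timelike. By Lemma 4.4(a), replacing $\zeta$ by the indicator of $U_0$ changes the right side by at most $C\delta\|\phi\|_{Q_0}$. As $\delta$ is arbitrary, $R\to0$ in probability.

To bound the tail, consider also the plan of Lemma 4.1(a). By (8), each of its $W$ trajectories contributes at most $C\|\phi\|_{Q_0}$ to the sum. Since $m_nh^2=\sqrt NL^2$, its appointments give
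$$R\le C\Big(1+\frac W{\sqrt NL^2}\Big).\tag{11}$$
In Case II, use whichever of the two plans gives the smaller $R$. In Case III no choice is needed, because the chains in Lemma 4.1(a) give (11) for arbitrary appointments. By (11), Lemma 4.1(a) and Jensen's inequality, $Ee^{2qR}$ stays bounded in the limit. Hence $Ee^{qR}\to1$. ∎

### 4.5 Choosing the Prices

Write $V(\kappa,\rho)$ for the supremum in (2), with the integral taken over $\mathbb R^3$. It is finite by (7) and Lemmas 4.1(b) and 4.4(a). Let $\rho^\eta(x)$ be the supremum of $\rho$ within distance $3\eta$ of $x$.

**Lemma 4.6** *For every constant $C_0\ge0$, $\ \limsup_{\eta\to0}V(\kappa+C_0\eta,\rho^\eta)\le V(\kappa,\rho)$.*

*Proof.* Let $T$ be the dilation by $1+C\eta$ about a fixed point of $K$. Since $K$ is convex, we can choose $C$ so that $T(K)$ contains the support of $\rho^\eta$. Uniform continuity gives $\rho^\eta(Tx)\le\rho(x)+o(1)$ on $K$. If $\phi$ is admissible for $\kappa+C_0\eta$, then by (7) the function $(\phi\circ T)/(1+C\eta)$ is admissible for $\kappa+C'\eta$. A change of variables, with Lemmas 4.1(b) and 4.4(a), gives
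$$V(\kappa+C_0\eta,\rho^\eta)\le V(\kappa+C'\eta,\rho)+o(1).$$

It remains to show that $V(\kappa',\rho)\to V(\kappa,\rho)$ as $\kappa'\downarrow\kappa$. Let $\phi\in C^1$ be admissible for $\kappa'$. If $\kappa>0$, then $\beta t+(\kappa/\kappa')(\phi-\beta t)$ is admissible for $\kappa$. By concavity it retains a fraction $\kappa/\kappa'$ of the value.

If $\kappa=0$, then $\alpha+\beta>0$. Fix a small $\epsilon>0$. Take a smooth function $0\le\chi(y)\le1$ that vanishes near 0, equals 1 for $|y|\ge\epsilon$, and satisfies $|y||\nabla\chi|\le\epsilon/2$. A slowly varying function of $\log|y|$ will do. Put
$$\phi'=\beta t+(1-\epsilon)\chi(y)(\phi-\beta t).$$
Then $\nabla\phi'=\theta\nabla\phi+(1-\theta)(z,\beta)$, where $\theta=(1-\epsilon)\chi$ and $|z|\le|\nabla\chi|\,|\phi-\beta t|/\epsilon$. By (7), $|z|\le\alpha+\beta$ once $\kappa'$ is small, so $(z,\beta)\in P$. Thus $\phi'$ is admissible for $\kappa=0$. On $\{|y|\ge\epsilon\}$ it retains a fraction $1-\epsilon$ of the value of $\phi$. By Lemma 4.4(a), the set $\{|y|<\epsilon\}$ contributes at most $C\epsilon$ to that value. ∎

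**Lemma 4.7** *For every $\delta>0$ there are finitely many disjoint blocks $U_j$, whose closures cover $K$, and regular pairs $(r_j,p_j)$ with types $(J_j,c_j)$, such that $\rho\le r_j$ on a neighborhood of $\overline{U_j}$ and*
$$\sum_jI_\phi(U_j;J_j,c_j)\le V+\delta\quad\text{for every admissible }\phi.$$

*Proof.* Call a pair $(J,c)$ with $J_t\ge0$ *attainable at $r$* if the following holds for every block $U$ and every $\epsilon>0$. The block can be cut into finitely many blocks $U_j$, carrying regular pairs with $r_j\ge r$, so that
$$\sum_jI_\phi(U_j;J_j,c_j)\le I_\phi(U;J,c)+\epsilon\quad\text{for every admissible }\phi.$$
Let $\mathcal A(r)$ be the set of such pairs. It decreases with $r$. Faces of blocks have $|D\phi|$-measure zero by Lemma 4.4(a), so they can be ignored.

*Step 1: regular types.* The type of a regular pair $(r,p)$ lies in $\mathcal A(r)$. A finite concave function is differentiable on a dense subset of the interior of its domain, and its gradients are locally bounded there. Therefore
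$$\inf_{(J,c)\in\mathcal A(r)}(c+p\cdot J)\le H(r,p)\quad\text{for all }p\in P^\circ.\tag{12}$$

*Step 2: $\mathcal A(r)$ is convex.* Take $(J_1,c_1),(J_2,c_2)\in\mathcal A(r)$ and $0<\theta<1$. Choose a plane containing both $J_1-J_2$ and the time direction. It is timelike. Cut $U$ parallel to it into layers of alternating thickness $\theta s$ and $(1-\theta)s$. Assign the first pair to the former layers, whose union has indicator $\chi_s$, and the second pair to the latter.

Each layer is a block, and can be subdivided further by the attainability of its pair. So it suffices to show that
$$\int_U(\chi_s-\theta)\big[(J_1-J_2)\cdot dD\phi+(c_1-c_2)\,dx\big]\to0\quad\text{as }s\to0,$$
uniformly over admissible $\phi$. The term in $dx$ clearly tends to zero. In the other term we may insert a smooth cutoff $\zeta$ supported in $U$, with an arbitrarily small error by Lemma 4.4(a). Since $\chi_s$ is constant in the direction $J_1-J_2$, integration by parts turns this term into
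$$-\int(\chi_s-\theta)\,\phi\,(J_1-J_2)\cdot\nabla\zeta\,dx.$$
This tends to zero uniformly by (7) and Lemma 4.4(b).

*Step 3: one choice for all potentials.* Let $\varrho$ be a smooth even probability density supported in the ball of radius $\eta$. For admissible $\phi$, put $\tilde\phi=\phi*\varrho+\eta\arctan t$. By (7), $\tilde\phi$ is admissible for $\kappa+C\eta$. For fixed $\eta$, on any bounded region, the gradients $\nabla\tilde\phi$ are uniformly Lipschitz and lie in a fixed compact convex subset of $P^\circ$.

Cut space-time into equal cubes $Q_i$ of diameter $s\le\eta$. Let $r_i$ be the supremum of $\rho$ within distance $2\eta$ of $Q_i$, and let $p_i(\phi)$ be the average of $\nabla\tilde\phi$ on $Q_i$. Where $r_i=0$, take $(J_i,c_i)=(0,0)$.

For the finitely many other cubes, the vectors $(p_i(\phi))_i$ form a bounded convex set. Apply the minimax theorem to its closure and to $\prod_i\mathcal A(r_i)$. By (12), there are pairs $(J_i,c_i)\in\mathcal A(r_i)$ with
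$$\sup_\phi\sum_i|Q_i|\big(c_i+p_i(\phi)\cdot J_i\big)\le\sup_\phi\sum_i|Q_i|H(r_i,p_i(\phi))+\delta/4.$$
We have $r_i\le\rho^\eta$ on $Q_i$. So as $s\to0$, the supremum on the right is at most $V(\kappa+C\eta,\rho^\eta)+o(1)$. By Lemma 4.6, we can fix $\eta$ and then $s$ so that the left side is at most $V+\delta/2$.

*Step 4: smoothing.* Let $(\bar J,\bar c)$ be the convolution with $\varrho$ of the field equal to $(J_i,c_i)$ on $Q_i$. It is continuous and compactly supported. Since each $J_i$ has a nonnegative time component,
$$\int\bar J\cdot dD\phi+\int\bar c\,dx=\sum_i\int_{Q_i}\big(c_i+J_i\cdot\nabla(\phi*\varrho)\big)\,dx\le V+\delta/2\tag{13}$$
for every admissible $\phi$.

Let $r(x)$ be the supremum of $\rho$ within distance $\eta$ of $x$. Every cube contributing to $(\bar J(x),\bar c(x))$ has $r_i\ge r(x)$. By Step 2, this pair lies in $\mathcal A(r(x))$.

Cover $K$ and the support of the field by finitely many tiles of a fine tiling by copies of $U_0$, of diameter below $\eta/2$. On each tile, replace the field by its value at one point. By Lemma 4.4(a), this changes the left side of (13) by at most $\delta/4$ if the tiling is fine enough. Finally, subdivide each tile as in the definition of attainability, with total error $\delta/4$. ∎

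### 4.6 The Upper Bound

Fix $\delta>0$ and take the blocks and prices of Lemma 4.7. Fix a large $q$, and then an $L$ for which Lemma 4.5 holds for all the pairs $(r_j,p_j)$. Put $h=Lb_n$, so that $h\to0$. We construct routes in four steps.

1. Tile space-time by translates $U_z$ of $hU_0$, and let $Q_z$ be the corresponding translates of $hQ_0$. Give each tile that meets a block the pair $(r_z,p_z)$ of one such block.
2. For each of these tiles, add independent dummy customers to the real customers of $U_z$, so as to obtain a Poisson process of intensity $nr_z$ on $Q_z$. This is possible for large $n$, since then $\rho\le r_z$ on $U_z$.
3. Give appointments to the real customers of $U_z$ by Lemma 4.5, and discard the dummies.
4. Solve the assignment problem of Lemma 4.3.

The variables $R_z$ of different tiles are independent. Dummy customers contribute nonnegative terms to (9). Hence Lemma 4.3 bounds the cost $Z_n^{\mathrm H}$ of these routes by
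$$\frac{Z_n^{\mathrm H}}{m_n}\le\sup_{\phi\text{ admissible}}\Big[\sum_zI_\phi(U_z;J_z,c_z)+h^2\sum_zR_z\|\phi\|_{Q_z}\Big].$$
The types of the tiles agree with those of the blocks, except within distance $Ch$ of finitely many timelike planes. By Lemmas 4.4(a) and 4.7, the first sum is at most $V+\delta+O(h)$.

For the second sum, write
$$\|\phi\|_{Q_z}=\int\mathbf 1\{\inf_{Q_z}\psi<\theta<\sup_{Q_z}\psi\}\,d\theta.$$
By (7), only a fixed bounded range of $\theta$ contributes. Since $\psi$ is nondecreasing for $\preceq$, the boundary of $\{\psi>\theta\}$ is the graph of a 1-Lipschitz function of $y$. Every cube counted at level $\theta$ meets this graph.

By the counting fact, the indices of these cubes lie in one of $e^{C/h^2}$ fixed sets, each of size at most $C/h^2$. For one such set, the probability that $\sum R_z$ exceeds $C'/(qh^2)$ is at most $2^{C/h^2}e^{-C'/h^2}$. Choose $C'$ large, independently of $q$. With probability tending to one, no set exceeds this bound. The second term is then at most $C/q$ for every admissible $\phi$.

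Taking $q$ large, we obtain
$$\Pr\big(Z_n^{\mathrm H}\le(V+2\delta)m_n\big)\to1.\tag{14}$$
Together with Lemmas 3.2 and 4.2, this proves Theorem 2.1. ∎

## 5 A Near-Optimal Heuristic and the Size of the Fleet

### 5.1 The Heuristic

In Case III the construction of Section 4.6 is efficient. We count a random draw, or an algebraic operation of bounded degree on real numbers, as one step.

**Theorem 5.1** *In Case III, for every $\delta>0$ there is a randomized heuristic that takes $O(n^3)$ expected steps and has cost at most $(1+\delta)Z_n^*$ with probability tending to one. Its blocks, prices and tile size $L$ depend on $\delta$, the cost coefficients and the distribution, but not on $n$.*

*Proof.* Draw a Poisson number of mean $n$. Reach this number of customers by adding dummies, or by serving the last few customers separately. The expected extra cost is $O(\sqrt n)$.

There are $O(n)$ tiles, and each cube $Q_z$ contains a bounded expected number of customers. If a cube contains more than twice this number, give its customers their earliest start times. The probability of this event vanishes as $L\to\infty$, and (11) holds for all appointments. So Lemma 4.5 remains valid.

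In every other cube, enumerate the ways of dividing the customers into sequences, and the faces through which each trajectory enters and leaves. Each choice leaves an algebraic optimization problem of bounded size, which takes a bounded number of steps. The final assignment problem takes $O(n^3)$ steps. Split any overloaded routes, and apply (14) and Theorem 2.1. ∎

### 5.2 The Size of the Fleet

When only vehicles are counted, (2) becomes a search for a bottleneck surface in space-time.

**Corollary 5.2** *Let $\kappa=1$ and $\alpha=\beta=0$. In Cases II and III,*
$$V=\sup_{u\in C^1,\ |\nabla u|\le1}\ \int H\big(\rho(y,u(y)),\,(-\nabla u(y),1)\big)\,dy.\tag{15}$$
*If $\rho(y,t)=f(y)g(t)$, then $V=\int H(f(y)\sup g,\,(0,1))\,dy$. For such a density, in Case II with zero service times, the minimum fleet is almost surely asymptotic to*
$$\gamma_*\sqrt{\frac{n\sup g}{b_n}}\int\sqrt{f(y)}\,dy,$$
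*where $\gamma_*>0$ depends only on the distribution of $\tau$.*

*Proof.* Since $\alpha=0$, $H$ is positively homogeneous in $p$. As in Lemma 4.2, we may assume in (2) that $\nabla\phi\in P^\circ$, now everywhere. The limits of $\phi(y,t)$ as $t\to\pm\infty$ do not depend on $y$, and they differ by at most 1. Each level $\theta$ between them is the graph of a $C^1$ function $u_\theta$ with $|\nabla u_\theta|<1$. On this graph $\nabla\phi=\partial_t\phi\,(-\nabla u_\theta,1)$. Changing variables from $t$ to $\theta$ shows that $V$ is at most the right side of (15).

Conversely, take $\phi=\Gamma((t-u(y))/\epsilon)-1/2$, where $\Gamma$ is a smooth distribution function. Let $\epsilon\to0$, and use Fatou's lemma and the lower semicontinuity of $\rho$.

Concavity and reflection symmetry give $H(r,(z,1))\le H(r,(0,1))$. So constant functions $u$ approach the supremum for a product density. Finally, in Case II with $\sigma=0$, replacing $N$ by $Nr$ in (1) gives $H(r,p)=\sqrt rH(1,p)$. ∎

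The last formula is a rigorous counterpart, for the fleet size and overlapping windows, of Daganzo's square-root law.

The other extreme is Case III with $\sigma=\tau=0$, where we may take $B=0$. Packing cubes into parallelepipeds, and conversely, shows that any parallelepiped can replace the cube in (1). Lorentz transformations preserve both the trajectories and the Poisson process. Together with scaling, this gives
$$H(r,p)=H(1,(0,1))\,r^{2/3}\sqrt{p_t^2-|p_y|^2}.$$
In this special case (15) reduces to the maximal-surface formula announced by Bachmat (2007).

We have not treated a binding capacity in Cases II and III, and we have no formula like (2) in Case I. In both situations a small region contains vehicles that cannot be exchanged, because they carry different loads or pass at different times. The layers in Lemma 4.7 would then have to be parallel to many flux differences at once.
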